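\documentclass[10pt,leqno]{amsart}
\usepackage{amssymb,amsthm,amsmath,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\J}{\mathcal J}
\newcommand{\V}{\mathbb V}
\newcommand{\R}{\mathbb R}

\begin{document}

\title[Optimality conditions for fractional diffusion with memory]{On a short proof of the optimality conditions for bilinear control of fractional diffusion with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gasimov and Mahmudov considered a box-constrained bilinear control problem for the fractional heat equation with a bounded Volterra kernel, bounded data and a Tikhonov weight $\alpha>0$. We give a short proof of their second-order sufficient condition: at a stationary control, positivity of the Hessian on the nonzero bounded critical directions implies local quadratic growth in $L^2$. The proof uses one linear estimate and one exact formula for the increment of the cost. The same two tools give an optimal control, the first- and second-order necessary conditions, and global uniqueness for large $\alpha$. We work with a corrected adjoint equation and show that the correction is necessary.
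\end{abstract}

\maketitle

\section{Introduction}

Fix a bounded domain $\Omega\subset\R^N$, $N\ge1$, a nonempty open set $\omega\subset\Omega$, and real numbers $0<s<1$, $T>0$, $m<M$. Write $Q:=(0,T)\times\Omega$ and $\omega_T:=(0,T)\times\omega$. The optimal control problem (OCP) of this paper is
\begin{equation}\label{cost}
\inf_{v\in U}\J(v):=\frac\mu2\|y(T)-y^d\|_{L^2(\Omega)}^2+\frac\nu2\|y-y^d\|_{L^2(Q)}^2+\frac\alpha2\|v\|_{L^2(\omega_T)}^2,
\end{equation}
where the state $y=y_v$ is determined by
\begin{equation}\label{state}
\begin{cases}
y_t+(-\Delta)^sy+\int_0^t\kappa(t,\tau,x)y(\tau,x)\,d\tau=vy\chi_\omega+f&\text{in }Q,\\
y=0&\text{in }(0,T)\times(\R^N\setminus\Omega),\\
y(0)=y_0&\text{in }\Omega,
\end{cases}
\end{equation}
and the control ranges over
\[
U:=\{v\in L^\infty(\omega_T): m\le v\le M\}.
\]

\textbf{Assumption} (in force throughout): $\alpha>0$, $\mu,\nu\ge0$, and
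\[
\kappa\in L^\infty((0,T)^2\times\Omega),\qquad f\in L^\infty(Q),\qquad y_0,y^d\in L^\infty(\Omega).
\]

Bilinear control of fractional diffusion without memory was treated by Kenne, Mophou and Warma \cite{KMW}; related bilinear problems appear in \cite{ABK,BFOQ,ED,KDZ}. Gasimov and Mahmudov \cite{GM} added the memory term, with $\kappa\ge0$. Their analysis culminates in a second-order sufficient condition, which is Theorem~\ref{main} below. The route to it in \cite{GM}, parts of which are referred to earlier papers, passes through a maximum principle, two derivatives of the control-to-state map, Lipschitz continuity of the adjoint state, and sequential continuity properties of $\J'$ and $\J''$. These prepare the abstract argument of Casas and Tr\"oltzsch \cite{CT}.

We replace this chain by the linear estimate \eqref{smooth} and the identity \eqref{inc}. The identity has no remainder and involves the adjoint state only at the reference control, so we never compare adjoint states or Hessians at different controls. Moreover, the argument of \cite{CT} requires positivity on the critical cone in $L^2$, whereas \cite{GM} assumes it only for bounded directions. We prove the theorem under the weaker hypothesis, by showing with the same linear estimate that a degenerate direction must be bounded.

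Several of the ideas are borrowed. An exact expansion like \eqref{inc} is given for scalar bilinear controls by Aronna, Bonnans and Kr\"oner \cite[Proposition 3.1]{ABK}, and Vexler \cite[Section 6]{V} obtains sufficient conditions for an elliptic problem by expanding the cost directly. The use of a weak limit of normalized directions follows \cite{CT}. Ahmad Ali, Deckelnick and Hinze \cite{ADH} deduce global optimality from a bound on the adjoint state. The weighted norm in Subsection 3.1 is Bielecki's device, and the final bootstrap imitates the usual regularity argument for optimal controls (cf.\ \cite{T}). Our contribution is the reduction of the theory for \eqref{cost}--\eqref{state} to \eqref{smooth} and \eqref{inc}, including the passage to bounded directions.

One correction is needed. The cost in \cite{GM} has $(\mu,\nu)=(1,0)$, but the adjoint equation and the Hessian printed there have the data of $(\mu,\nu)=(0,1)$, and the memory term is not transposed. We use the correct adjoint and allow all $\mu,\nu\ge0$, so both costs are covered. Remark~\ref{examples} shows that the sufficient condition is false with the printed adjoint.

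Section 2 recalls classical facts about the equation without control or memory. Section 3 proceeds as follows.
\begin{itemize}
\item \textbf{Subsection 3.1} solves the state equation and proves the linear estimate.
\item \textbf{Subsection 3.2} introduces the adjoint state and the increment formula.
\item \textbf{Subsection 3.3} produces an optimal control.
\item \textbf{Subsection 3.4} gives the first-order conditions and uniqueness for large $\alpha$.
\item \textbf{Subsection 3.5} gives the second-order conditions.
\end{itemize}

\section{Preliminaries}

\subsection{Mathematical background}

Functions on $\omega_T$ are extended by zero to $Q$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$, and $\|\cdot\|_\infty$ for the essential supremum norm. For $g\in L^2(Q)$ and $z\in C([0,T];L^2(\Omega))$ we use the possibly infinite quantities
\[
\|g\|_{2,p}:=\Big(\int_0^T\|g(t)\|_{L^p(\Omega)}^2dt\Big)^{1/2},\qquad
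\|z\|_{\infty,r}:=\sup_{0\le t\le T}\|z(t)\|_{L^r(\Omega)}.
\]
The space $\V:=\{\phi\in H^s(\R^N):\phi=0\text{ a.e.\ outside }\Omega\}$ carries the inner product
\[
\mathcal M(\phi,\psi):=\frac{C_{N,s}}2\int_{\R^N}\int_{\R^N}\frac{(\phi(x)-\phi(x'))(\psi(x)-\psi(x'))}{|x-x'|^{N+2s}}\,dx\,dx',
\]
normalized so that $\mathcal M(\phi,\phi)=\int|\eta|^{2s}|\hat\phi(\eta)|^2d\eta$. It embeds compactly in $L^2(\Omega)$; see \cite{DPV}. Let $A:\V\to\V^*$ be the operator of this form, that is, $(-\Delta)^s$ with zero exterior condition, and let $S(t)=e^{-tA}$ be its semigroup on $L^2(\Omega)$. Put
\[
W:=\{z\in L^2(0,T;\V):z_t\in L^2(0,T;\V^*)\}.
\]

\begin{proposition}\label{free}
\textup{(i)} $W$ embeds continuously in $C([0,T];L^2(\Omega))$ and compactly in $L^2(Q)$. For $z,\zeta\in W$,
\[
\int_0^T\big(\langle z_t,\zeta\rangle+\langle\zeta_t,z\rangle\big)dt=\int_\Omega\big(z(T)\zeta(T)-z(0)\zeta(0)\big)dx.
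\]

\textup{(ii)} For $z_0\in L^2(\Omega)$ and $g\in L^2(0,T;\V^*)$, the problem $z_t+Az=g$, $z(0)=z_0$, has a unique solution in $W$, which is a bounded linear function of $(z_0,g)$. If $g\in L^2(Q)$, then $z(t)=S(t)z_0+\int_0^tS(t-\tau)g(\tau)\,d\tau$.

\textup{(iii)} $S(t)$ is a contraction on every $L^p(\Omega)$, and for $2\le p\le r\le\infty$ and $t>0$,
\[
\|S(t)\|_{L^p\to L^r}\le C(N,s)\,t^{-\frac N{2s}\left(\frac1p-\frac1r\right)}.
\]
\end{proposition}

Parts (i) and (ii) are the standard linear theory \cite[Chapters XVII--XVIII]{DL} and the Aubin--Lions lemma \cite[Chapter 1, Theorem 5.1]{L}. Part (iii) is also classical, and it needs no regularity of $\partial\Omega$. Indeed, composition with a $1$-Lipschitz function vanishing at $0$ preserves $\V$ and does not increase $\mathcal M(\phi,\phi)$. Hence $S(t)$ is a symmetric Markov semigroup and contracts every $L^p$ \cite[Sections 1.3--1.4]{D}. Splitting the Fourier integral at $|\eta|=a$ gives
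\[
\|\phi\|_{L^2}^2\le Ca^N\|\phi\|_{L^1}^2+a^{-2s}\mathcal M(\phi,\phi).
\]
Optimizing in $a$ yields Nash's inequality $\|\phi\|_{L^2}^{2+4s/N}\le C\mathcal M(\phi,\phi)\|\phi\|_{L^1}^{4s/N}$. For a symmetric Markov semigroup this implies $\|S(t)\|_{L^2\to L^\infty}\le Ct^{-N/(4s)}$ \cite[Theorem 2.4.6]{D}, and Riesz--Thorin interpolation gives (iii).

\section{Main results}

\subsection{Existence, uniqueness and boundedness}

For $v\in L^\infty(\omega_T)$ set
\[
(Kz)(t,x):=\int_0^t\kappa(t,\tau,x)z(\tau,x)\,d\tau,\qquad L_vz:=z_t+Az+Kz-vz.
\]
A weak solution of \eqref{state} is a function $y\in W$ with $L_vy=f$ and $y(0)=y_0$. By Proposition~\ref{free}(i), this agrees with the definition by test functions in \cite{GM}. From now on, $p$ and $r$ denote any exponents with
\begin{equation}\label{pr}
2\le p\le r\le\infty,\qquad \frac1p-\frac1r\le\frac s{2N}.
\end{equation}

\begin{theorem}\label{linear}
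Let $\|v\|_\infty\le\sigma$, $z_0\in L^2(\Omega)$ and $g\in L^2(0,T;\V^*)$. The problem $L_vz=g$, $z(0)=z_0$, has a unique solution $z\in W$, and
\[
\|z\|_W\le C\big(\|z_0\|_{L^2(\Omega)}+\|g\|_{L^2(0,T;\V^*)}\big).
\]
If $g\in L^2(Q)$ and \eqref{pr} holds, then
\begin{equation}\label{smooth}
\|z\|_{\infty,r}\le C\big(\|z_0\|_{L^r(\Omega)}+\|g\|_{2,p}\big).
\end{equation}
The constant $C$ depends only on $N,s,\Omega,T,\sigma$ and $\|\kappa\|_\infty$.
\end{theorem}

\begin{proof}
Let $z_*$ be the solution in Proposition~\ref{free}(ii). The problem is equivalent to finding $z\in C([0,T];L^2(\Omega))$ with
\[
z=z_*+\Phi z,\qquad (\Phi z)(t):=\int_0^tS(t-\tau)(vz-Kz)(\tau)\,d\tau .
\]
Put $b:=1+\sigma+T\|\kappa\|_\infty$. Let $X_r$ be the Banach space of all $z\in C([0,T];L^2(\Omega))$ for which $|z|_r:=\sup_te^{-2bt}\|z(t)\|_{L^r}$ is finite. Since $S(t)$ contracts $L^r$,
\[
\|(\Phi z)(t)\|_{L^r}\le\int_0^tbe^{2b\tau}|z|_r\,d\tau\le\tfrac12e^{2bt}|z|_r .
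\]
So $z=\sum_{n\ge0}\Phi^nz_*$ is the only solution in $X_2$, and $|z|_r\le2|z_*|_r$. The case $r=2$ bounds $vz-Kz$ in $L^2(Q)$, and Proposition~\ref{free}(ii) gives the estimate in $W$. Finally, Proposition~\ref{free}(iii) and \eqref{pr} yield
\[
\|z_*(t)\|_{L^r}\le\|z_0\|_{L^r}+C\int_0^t(t-\tau)^{-1/4}\|g(\tau)\|_{L^p}\,d\tau,
\]
and \eqref{smooth} follows by the Cauchy--Schwarz inequality.
\end{proof}

Thus $y_v$ is well defined, and the choice $p=r=\infty$ shows that
\begin{equation}\label{bounded}
\sup_{v\in U}\|y_v\|_{\infty,\infty}<\infty .
\end{equation}
We denote by $R_ug$ the solution of $L_uz=g$, $z(0)=0$. The operators $R_u:L^2(Q)\to W$ are bounded, uniformly for $u\in U$.

\subsection{Adjoint state and increment formula}

The tracking part of the cost equals $\frac12B(y-y^d,y-y^d)$, where
\[
B(\xi,z):=\mu\int_\Omega\xi(T)z(T)\,dx+\nu\,(\xi,z).
\]
This symmetric form is nonnegative and continuous on $C([0,T];L^2(\Omega))$, hence on $W$.

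\begin{lemma}\label{adjoint}
Let $u\in L^\infty(\omega_T)$, $\xi\in C([0,T];L^2(\Omega))$ and $g\in L^2(Q)$. There is a unique $\zeta\in W$ with
\begin{equation}\label{back}
-\zeta_t+A\zeta+\int_t^T\kappa(\tau,t,x)\zeta(\tau,x)\,d\tau=u\zeta+\nu\xi+g,\qquad\zeta(T)=\mu\xi(T).
\end{equation}
It satisfies
\begin{equation}\label{dual}
(\zeta,\psi)=B(\xi,R_u\psi)+(g,R_u\psi)\qquad\text{for all }\psi\in L^2(Q)
\end{equation}
and, under \eqref{pr} and with $C$ uniform for $u\in U$,
\begin{equation}\label{smooth2}
\|\zeta\|_{\infty,r}\le C\big(\|\xi\|_{\infty,r}+\|g\|_{2,p}\big).
\end{equation}
\end{lemma}

\begin{proof}
The substitution $t\mapsto T-t$ turns \eqref{back} into the problem of Theorem~\ref{linear} with the kernel $\kappa(T-\tau,T-t,x)$. This gives existence, uniqueness and \eqref{smooth2}. By Fubini's theorem, the integral operator in \eqref{back} is the adjoint of $K$ in $L^2(Q)$. Testing \eqref{back} with $R_u\psi$ and integrating by parts in time therefore gives \eqref{dual}.
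\end{proof}

Given a reference control $u$, we write $y:=y_u$. The \emph{adjoint state} $q=q_u$ is the solution of \eqref{back} with $\xi=y-y^d$ and $g=0$. By \eqref{smooth} and \eqref{smooth2}, it is bounded, uniformly for $u\in U$. For $h\in L^2(\omega_T)$ and $w\in W$ put
\[
d:=(\alpha u+yq)|_{\omega_T},\qquad H(h,w):=\alpha\|h\|^2+2(qh,w)+B(w,w).
\]

\begin{lemma}[Increment formula]
Let $u,v\in L^\infty(\omega_T)$, $h:=v-u$ and $w:=y_v-y$. Then
\begin{equation}\label{inc}
w=R_u(hy_v),\qquad \J(v)-\J(u)=(d,h)+\tfrac12H(h,w).
\end{equation}
\end{lemma}

\begin{proof}
Subtracting the state equations gives $L_uw=hy_v$ and $w(0)=0$. Expanding the squares in the cost gives
\[
\J(v)-\J(u)=B(y-y^d,w)+\tfrac12B(w,w)+\alpha(u,h)+\tfrac\alpha2\|h\|^2 .
\]
By \eqref{dual}, the first term on the right equals $(q,hy_v)=(yq,h)+(qh,w)$.
\end{proof}

The derivatives of $\J$ can be read off from \eqref{inc}. For small $\|h\|_\infty$, iterating $w=R_u(hy)+R_u(hw)$ expands $w$ in a power series in $h$, convergent in $W$, with first term $R_u(hy)$. So $\J$ is analytic on $L^\infty(\omega_T)$, and
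\begin{equation}\label{der}
\J'(u)h=(d,h),\qquad \J''(u)h^2=H\big(h,R_u(hy)\big).
\end{equation}
Since $y$ and $q$ are bounded, these expressions are defined and continuous on $L^2(\omega_T)$. We keep the same notation there.

\subsection{Existence of optimal solutions}

\begin{theorem}\label{exist}
The functional $\J$ attains its minimum on $U$.
\end{theorem}

\begin{proof}
As $U$ is bounded, closed and convex in $L^2(\omega_T)$, some minimizing sequence $v_k$ converges weakly to a control $u\in U$. The functions $w_k:=y_{v_k}-y_u$ are bounded in $W$, so they converge in $L^2(Q)$ along a subsequence. Dropping the nonnegative terms in \eqref{inc}, we get
\[
\J(v_k)-\J(u)\ge(d+qw_k,\,v_k-u)\longrightarrow0 .
\]
Hence $\J(u)\le\inf_U\J$.
\end{proof}

\subsection{First-order necessary optimality conditions}

A control $u\in U$ is an \emph{$L^\infty$-local minimizer} if it minimizes $\J$ on the intersection of $U$ with some $L^\infty$ ball centered at $u$. It is \emph{stationary} if
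\begin{equation}\label{vi}
\int_{\omega_T}(\alpha u+yq)(v-u)\,dx\,dt\ge0\qquad\text{for all }v\in U.
\end{equation}

\begin{theorem}[First-order necessary conditions]\label{first}
Every $L^\infty$-local minimizer is stationary. A control $u\in U$ is stationary if and only if
\begin{equation}\label{sign}
u=m\ \text{ a.e.\ on }\{d>0\},\qquad u=M\ \text{ a.e.\ on }\{d<0\},
\end{equation}
or, equivalently, $u=\min(\max(m,-yq/\alpha),M)$ a.e.\ in $\omega_T$.
\end{theorem}

\begin{proof}
At a local minimizer, the right derivative of $\varepsilon\mapsto\J(u+\varepsilon(v-u))$ at $0$ is nonnegative. By \eqref{der}, this is \eqref{vi}. In \eqref{vi} choose $v=m$ on $\{d>0\}$ and $v=M$ elsewhere. The integrand is then nonpositive, so it vanishes a.e., which is \eqref{sign}. Conversely, \eqref{sign} makes the integrand nonnegative for every $v\in U$. Finally, \eqref{sign} says exactly that $u$ is the point of $[m,M]$ nearest to $u-d/\alpha=-yq/\alpha$.
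\end{proof}

\begin{theorem}[Global uniqueness]
The number
\[
\alpha_0:=2\sup_{u,v\in U}\|q_u\|_\infty\,\|R_u\|_{L^2(Q)\to L^2(Q)}\,\|y_v\|_\infty
\]
is finite and independent of $\alpha$. If $\alpha>\alpha_0$, there is exactly one stationary control $u$. It is the unique solution of the OCP, and
\[
\J(v)\ge\J(u)+\frac{\alpha-\alpha_0}2\|v-u\|^2\qquad\text{for all }v\in U.
\]
\end{theorem}

\begin{proof}
The three factors are bounded on $U$ and do not involve $\alpha$. In \eqref{inc} we have $2|(qh,w)|\le\alpha_0\|h\|^2$, so the stated inequality holds at every stationary $u$. For $\alpha>\alpha_0$, every stationary control is thus a strict global minimizer, and there is at most one. Theorems~\ref{exist} and~\ref{first} provide one.
\end{proof}

\subsection{Second-order optimality conditions}

For a stationary control $u$, the critical cones in $L^2$ and in $L^\infty$ are
\begin{align*}
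C(u)&:=\{h\in L^2(\omega_T): dh=0,\ h\ge0\text{ on }\{u=m\},\ h\le0\text{ on }\{u=M\}\},\\
C_0(u)&:=C(u)\cap L^\infty(\omega_T),
\end{align*}
all conditions being understood almost everywhere. The second is the cone $C_0(u)$ of \cite{GM}. For $h\in C(u)$ let
\[
h^{(n)}:=n\big[\min(\max(m,u+h/n),M)-u\big].
\]
This function is bounded, $|h^{(n)}|\le|h|$, and the sign conditions on $h$ give $h^{(n)}\to h$ a.e. Therefore
\begin{equation}\label{dense}
h^{(n)}\in C_0(u),\qquad u+h^{(n)}/n\in U,\qquad h^{(n)}\to h\ \text{ in }L^2(\omega_T).
\end{equation}

\begin{theorem}[Second-order necessary conditions]\label{necessary}
If $u$ is an $L^\infty$-local minimizer, then $\J''(u)h^2\ge0$ for all $h\in C(u)$.
\end{theorem}

\begin{proof}
By \eqref{dense}, for fixed $n$ and small $\varepsilon>0$,
\[
0\le\J(u+\varepsilon h^{(n)})-\J(u)=\tfrac12\varepsilon^2\J''(u)(h^{(n)})^2+o(\varepsilon^2).
\]
Divide by $\varepsilon^2$, let $\varepsilon\to0$, and then let $n\to\infty$.
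\end{proof}

We come to the main theorem.

\begin{theorem}[Second-order sufficient conditions]\label{main}
Suppose that $u\in U$ satisfies \eqref{vi} and
\begin{equation}\label{ssc}
\J''(u)h^2>0\qquad\text{for all }h\in C_0(u)\setminus\{0\}.
\end{equation}
Then there are $\beta,\gamma>0$ such that
\[
\J(v)\ge\J(u)+\frac\beta2\|v-u\|_{L^2(\omega_T)}^2\qquad\text{for all }v\in U\text{ with }\|v-u\|_{L^2(\omega_T)}\le\gamma .
\]
\end{theorem}

\begin{proof}
Otherwise there are $v_k\in U$ with $0<\delta_k:=\|v_k-u\|\le1/k$ and $\J(v_k)-\J(u)<\delta_k^2/(2k)$. From them we construct a direction that violates \eqref{ssc}.

\textbf{Step 1: A degenerate direction.} Put
\[
h_k:=(v_k-u)/\delta_k,\qquad\rho_k:=(y_{v_k}-y)/\delta_k=R_u(h_ky_{v_k}).
\]
Since $\|h_k\|=1$, formula \eqref{inc} gives
\begin{equation}\label{key}
\frac2{\delta_k}(d,h_k)+\alpha+2(qh_k,\rho_k)+B(\rho_k,\rho_k)<\frac1k .
\end{equation}
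Along a subsequence, $h_k\rightharpoonup h$ in $L^2(\omega_T)$, with $\|h\|\le1$. By \eqref{bounded}, $h_ky_{v_k}$ is bounded in $L^2(Q)$, and so $\rho_k$ is bounded in $W$. As $h_ky_{v_k}-h_ky=\delta_kh_k\rho_k\to0$ in $L^1(Q)$, we have $h_ky_{v_k}\rightharpoonup hy$ in $L^2(Q)$. Hence $\rho_k$ tends to $\rho:=R_u(hy)$ weakly in $W$ and strongly in $L^2(Q)$.

In \eqref{key} the third term is bounded and the other terms on the left are nonnegative. Thus $0\le(d,h_k)\le C\delta_k$, and $(d,h)=0$. Like each $h_k$, the limit $h$ is nonnegative on $\{u=m\}$ and nonpositive on $\{u=M\}$. So $dh\ge0$ by \eqref{sign}, whence $dh=0$ and $h\in C(u)$.

Now drop the first term of \eqref{key} and let $k\to\infty$. The function $z\mapsto B(z,z)$ is convex and continuous on $W$, hence weakly lower semicontinuous, and we obtain
\[
\alpha+2(qh,\rho)+B(\rho,\rho)\le0 .
\]
This forces $h\ne0$. As $\|h\|\le1$, it also gives $\J''(u)h^2\le0$.

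\textbf{Step 2: Its Euler equation.} By \eqref{ssc} and \eqref{dense}, the quadratic form $\J''(u)$ is nonnegative on $C(u)$. So $h$ minimizes it on $C(u)$. For $\phi\in L^\infty(\omega_T)$ and small $|\varepsilon|$, the function $(1+\varepsilon\phi)h$ lies in $C(u)$. Differentiating the form along this line at $\varepsilon=0$ gives
\begin{align*}
0&=(\alpha h+q\rho,\phi h)+\big(qh,R_u(\phi hy)\big)+B\big(\rho,R_u(\phi hy)\big)\\
&=(\alpha h+q\rho+y\zeta,\phi h),
\end{align*}
where $\zeta$ solves \eqref{back} with $\xi=\rho$ and $g=qh$, and we used \eqref{dual}. Since $\phi$ is arbitrary, $\alpha h+q\rho+y\zeta=0$ a.e.\ on $\{h\ne0\}$. Consequently
\begin{equation}\label{point}
\alpha|h|\le\|q\|_\infty|\rho|+\|y\|_\infty|\zeta|\qquad\text{a.e.\ in }Q.
\end{equation}

\textbf{Step 3: Boundedness.} Suppose that $\|h\|_{2,p}<\infty$ and that \eqref{pr} holds. Then $\|\rho\|_{\infty,r}<\infty$ by \eqref{smooth}, next $\|\zeta\|_{\infty,r}<\infty$ by \eqref{smooth2}, and so $\|h\|_{2,r}<\infty$ by \eqref{point}. Starting from $p=2$, we reach $r=\infty$ after $\lceil N/s\rceil$ repetitions. Then $\rho$ and $\zeta$ are bounded, and by \eqref{point} so is $h$.

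Thus $h\in C_0(u)\setminus\{0\}$ and $\J''(u)h^2\le0$, which contradicts \eqref{ssc}.
\end{proof}

\begin{remark}
If positivity is assumed on $C(u)\setminus\{0\}$, as in \cite{CT}, then Step 1 is the whole proof, and only the contraction property in Proposition~\ref{free}(iii) is needed.
\end{remark}

\begin{remark}\label{examples}
Three examples explain where we depart from \cite{GM}; the proofs above do not use them. Let $\varphi\ge0$ be a first eigenfunction of $A$, with eigenvalue $\lambda>0$ and $\|\varphi\|_{L^2(\Omega)}=1$. It is bounded, because $\varphi=e^\lambda S(1)\varphi$. Take $\omega=\Omega$, $f=0$, $y_0=\varphi$ and $(\mu,\nu)=(1,0)$.

\textbf{1.} \emph{The adjoint equation must be corrected.} Let $\kappa=0$, $y^d=2\varphi$ and $u\equiv m=\lambda$, so that $y\equiv\varphi$. Choose $T<1$ and $\alpha$ with $T\|\varphi\|_\infty^2<\alpha\lambda<\|\varphi\|_\infty^2$. The adjoint problem printed in \cite{GM} becomes $-\tilde q_t+A\tilde q=u\tilde q+y-y^d$, $\tilde q(T)=0$, with solution $\tilde q=(t-T)\varphi$. Then $\alpha u+y\tilde q>0$. With $\tilde q$ in place of $q$, condition \eqref{vi} holds and the critical cone is $\{0\}$, so \eqref{ssc} holds too. But the true adjoint state is $q=-\varphi$, and $d=\alpha\lambda-\varphi^2$ is negative on a set of positive measure. By Theorem~\ref{first}, $u$ is not a local minimizer.

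\textbf{2.} \emph{The state equation does not preserve positivity.} For $\kappa\equiv1$ and $v\equiv\lambda$ the state is $\varphi\cos t$, which changes sign if $T>\pi/2$. So the positivity argument by which \cite{GM} bounds the state is not available. Estimate \eqref{smooth} takes its place.

\textbf{3.} \emph{Theorem~\ref{necessary} does not extend to all enlarged cones.} In \cite{GM} the necessary condition is written for the cones $C_\tau(u)$, $\tau\ge0$, in which $h$ has to vanish only on $\{|d|>\tau\}$. We have proved it for $\tau=0$, and it can fail for $\tau>0$. Let $\kappa=0$, $[m,M]=[-1,0]$, $u=0$ and $y^d=c\varphi$, where $c>E:=e^{-\lambda T}$. Then $y=e^{-\lambda t}\varphi$ and $d=E(E-c)\varphi^2\le0$, so $u$ is stationary. Every $h\in C_0(u)$ has $hy=0$, hence $\J''(u)h^2=\alpha\|h\|^2$, and $u$ is a local minimizer by Theorem~\ref{main}. However, $h\equiv-1$ lies in $C_\tau(u)$ for $\tau\ge\|d\|_\infty$, and $\J''(u)h^2=\alpha|Q|+T^2E(2E-c)$ is negative for large $c$.
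\end{remark}

\end{document}
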